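\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{Holding Times, Heavy Tails and the Rate of Zero Crossings:\\ a Distribution-Free Rice Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Smooth Sign Accuracy (SSA) approach controls the sign changes of a predictor through Rice's formula, which assumes Gaussian data. We prove that, up to a constant, the formula remains an upper bound without that assumption. For every unimodal filter, every law of the independent innovations and every level, the crossing rate is at most a universal multiple of the Gaussian zero-crossing rate. No moment, symmetry or density is required. For a general filter the multiple is of order $\min(m,\kappa^2)$, where $m$ counts the monotone stretches of the weights and $\kappa$ is the ratio of the standard deviation of the noise to its mean absolute deviation. This order is sharp. Under finite variance we also find the exact crossing rate in the limit of strong smoothing, and characterize the filters for which the Gaussian formula becomes exact for all noise laws. SSA filters with a fixed target are typically not among them. The inequality extends to shot noise and to moving averages of arbitrary L\'evy processes.
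\end{abstract}

\section{Introduction}

Many predictors are read through their sign, which announces a change of regime or triggers a decision. The frequency of such signals then matters as much as their accuracy. Wildi (2026a) makes the mean time between sign changes, the \emph{holding time} (HT), a design parameter of the predictor. His SSA criterion prescribes the first-order autocorrelation, which determines the HT by the formula of Rice (1944), see Kedem (1986). The formula is Gaussian, and the data usually are not. Its use is defended by simulations and by the central limit theorem, and later extensions of SSA rest on the same argument (Wildi, 2026b, 2026c).\\

This argument is weakest when the predictor is smooth. A filter of length $L$ can have a nominal crossing probability of order $1/L$, whereas the Berry--Esseen error is of order $1/\sqrt L$ at best. If the variance is infinite, there may be no normal approximation at all. We therefore ask what an HT constraint guarantees when the law of the innovations is unknown.\\

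Our main result is that the true HT is at least a universal fraction of the nominal HT, unless the weights oscillate many times \emph{and} the noise is heavy-tailed or sparse. We determine the exact order of the possible loss in terms of these two features. The bound holds for each finite filter and at each level. A second result gives the exact limit of the ratio of true to nominal HT under finite variance.\\

The closest earlier results treat two special sets of weights. Erd\H os and Hunt (1953) bounded the probability that a symmetric random walk changes sign at time $n$ by $O(n^{-1/2})$, and Siegmund-Schultze and von Weizs\"acker (2007) removed the symmetry. S\"oze (2017, Lemma 3) obtained the bound $C/n$ for twice-summed exchangeable variables. These rates, for constant and for linear weights, are the Gaussian ones. We show that the Gaussian rate is a bound for every unimodal moving average, and we borrow from S\"oze the idea of drawing anti-concentration from the random order of the observations. Other work concerns particular models: transforms, mixtures and products of Gaussian processes (Barnett and Kedem, 1991, 1998), stable processes at high levels (Adler and Samorodnitsky, 1997), and shot noise (Hsing, 1987; Bierm\'e and Desolneux, 2012).\\

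Section \ref{setup} fixes the notation and Section \ref{main} states the two theorems. Section \ref{interp} draws the consequences for SSA, Section \ref{dep} treats dependent data and continuous time, and Section \ref{concl} concludes. The theorems are proved in the appendices.

\section{Holding Time}\label{setup}

Let $\epsilon_t$ be independent with a common non-degenerate law $F$, and let
\[
y_t=\sum_{k=0}^{L-1}b_k\epsilon_{t-k},\qquad \mathbf b=(b_0,\dots,b_{L-1})'\neq\mathbf 0 .
\]
The \emph{crossing rate} and the HT at the level $u$ are
\[
r(u):=P(y_{t-1}\le u<y_t)+P(y_t\le u<y_{t-1}),\qquad ht(u):=1/r(u).
\]
Put $b_k=0$ for $k\notin\{0,\dots,L-1\}$ and define
\[
\beta_k:=b_k-b_{k-1},\quad B^2:=\sum_k b_k^2,\quad \Delta^2:=\sum_k\beta_k^2,\quad \rho:=\frac{1}{B^2}\sum_k b_kb_{k-1}.
\]
These quantities depend on the weights alone. If $F$ has a variance, $\rho$ is the first-order autocorrelation of $y_t$. For centred Gaussian noise, $r(0)$ and $ht(0)$ equal their \emph{nominal} values
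\begin{equation}\label{rice}
r_G:=\frac{\arccos\rho}{\pi},\qquad ht_G:=\frac{\pi}{\arccos\rho}.
\end{equation}
The ratio $\theta:=\Delta/B$ satisfies $\theta=\sqrt{2(1-\rho)}=2\sin(\pi r_G/2)$. Hence $2r_G\le\theta\le\pi r_G$, and $\theta\sim\pi r_G$ as $\rho\to1$.\\

Let $m=m(\mathbf b)$ be one plus the number of sign changes of $(\beta_k)$, zeros being discarded. Thus $m$ is the number of monotone stretches of the weights. We call the filter \emph{unimodal} if $m=2$; equal, triangular, exponential and binomial weights are examples. For the noise, put
\[
\kappa:=\frac{\sqrt{\operatorname{Var}(\epsilon_t)}}{E|\epsilon_t-E\epsilon_t|}\ge1,
\]
with $\kappa=\infty$ if there is no finite variance.

\section{Crossing Rate}\label{main}

\begin{Theorem}\label{ineq}
There are universal constants $C,c>0$ for which the following statements hold.
\begin{enumerate}
\item For every filter, every law $F$ and every level $u$,
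\begin{equation}\label{bound}
r(u)\le C\,\min(m,\kappa^2)\,\frac{\arccos\rho}{\pi}.
\end{equation}
In particular, a unimodal filter has $ht(u)\ge ht_G/(2C)$ for all $F$ and $u$.
\item For every integer $j\ge2$ there are a symmetric law with $\kappa^2=j$, and filters with $m=j+2$ and arbitrarily small $r_G$, such that $r(0)\ge c\,j\,r_G$.
\end{enumerate}
\end{Theorem}

The first assertion is proved in Appendix \ref{proofs} and the second in Appendix \ref{sharp}. The bound by $m$ is the main difficulty. Passing from $y_{t-1}$ to $y_t$ moves every observation by one lag, and we treat the large and the small observations differently. When a large observation travels through the filter past smaller ones, it drags the output monotonically along each stretch of the weights, and so causes at most $m$ crossings. The effects of the small observations partly cancel. The dividing line is random: it is the largest observation on a set of lags whose weights are well spread. The random position of that observation smooths the law of $y_t$ at the required scale, even when $F$ is discrete.\\

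Under finite variance the ratio $r(u)/r_G$ can be found exactly in the limit of strong smoothing. A law is \emph{non-lattice} if its characteristic function has modulus less than one away from the origin.

\begin{Theorem}\label{limit}
Let $F$ have mean zero and variance one, and consider any sequence of filters with $\rho\to1$. Assume that $F$ is non-lattice or that $\max_k|\beta_k|/\Delta\to0$. Then
\begin{equation}\label{formula}
\sup_u\left|\frac{r(u)}{r_G}-\sqrt{\frac\pi2}\;\frac{E|y_t-y_{t-1}|}{\Delta}\,\exp\left(-\frac{u^2}{2B^2}\right)\right|\longrightarrow0 .
\end{equation}
\end{Theorem}

The proof is in Appendix \ref{proofs}. For non-lattice noise the shape of the filters is unrestricted. The level $y_t$ becomes Gaussian as $\rho\to1$, but the increment $y_t-y_{t-1}$ need not, and its mean absolute value sets the rate.

\section{Interpretability}\label{interp}

\subsection{Validity of the Gaussian Formula}

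\begin{Corollary}\label{valid}
Consider a sequence of filters with $\rho\to1$.
\begin{enumerate}
\item For every non-lattice law with finite variance, $\liminf\,\inf_u ht(u)/ht_G\ge\sqrt{2/\pi}\approx0.798$. No larger constant is valid for all such laws and sequences.
\item The ratio $ht(0)/ht_G$ tends to one for every centred law with finite variance if and only if $\max_k|\beta_k|/\Delta\to0$.
\end{enumerate}
\end{Corollary}

\textbf{Proof}: Standardize the noise and scale the filters so that $\Delta=1$. The first bound follows from \eqref{formula} and $E|y_t-y_{t-1}|\le1$. For $b_k=\lambda^k$, $0\le k<L$, with $\lambda\uparrow1$ and $\lambda^L\to0$, the differences concentrate at lag zero, so that $r(0)/r_G\to\sqrt{\pi/2}\,E|\epsilon_t|$. Non-lattice laws can bring $E|\epsilon_t|$ arbitrarily close to one.

Let $\alpha=\max_k\beta_k^2$. If $\alpha\to0$, Lindeberg's theorem and uniform integrability give $E|y_t-y_{t-1}|\to\sqrt{2/\pi}$. Conversely, write standardized Student noise as $\sqrt{v_k}\,Z_k$, with $Z_k$ standard normal and $v_k$ an independent non-constant variable of mean one. By Jensen's inequality,
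\begin{equation}\label{student}
\sqrt{\pi/2}\;E\Big|\sum_k\beta_k\epsilon_k\Big|=E\Big(\sum_k\beta_k^2v_k\Big)^{1/2}\le E(\alpha v_0+1-\alpha)^{1/2}.
\end{equation}
The right side is continuous in $\alpha$ and is less than one for $0<\alpha\le1$. \hfill\qedsymbol

\subsection{SSA Filters}

Let $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_{L-1})'\ne\mathbf 0$ be the weights of the mean-squared error (MSE) predictor. Let $\mathbf M$ be the $L\times L$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Up to scale, the smoothing SSA filters of Wildi (2026a, Theorem 1 and Section 4.2) are
\[
\mathbf b(\nu)=(\nu\mathbf I-2\mathbf M)^{-1}\boldsymbol\gamma,\qquad \nu>2 .
\]

\begin{Corollary}\label{ssa}
The SSA filters have the following properties.
\begin{enumerate}
\item For all $\nu>2$, all laws $F$ and all levels $u$, $ht(u)\ge ht_G/(C\,m(\boldsymbol\gamma))$.
\item Fix a sequence $(\gamma_k)_{k\ge0}$ such that $\sum_k(k+1)\gamma_k$ converges absolutely to a non-zero value, and put $\Gamma_j=\sum_{k\ge j}\gamma_k$. Let $F$ be standardized and non-lattice. As $\nu\downarrow2$ and $L\to\infty$, we have $\rho\to1$ and
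\[
\frac{r(0)}{r_G}\longrightarrow\sqrt{\frac\pi2}\;\frac{E\big|\sum_{j\ge0}\Gamma_j\epsilon_j\big|}{\big(\sum_{j\ge0}\Gamma_j^2\big)^{1/2}} .
\]
For Student noise this limit is strictly less than one.
\end{enumerate}
\end{Corollary}

\textbf{Proof}: Let $\partial$ be the $(L+1)\times L$ matrix that maps $\mathbf b$ to $\boldsymbol\beta=(\beta_0,\dots,\beta_L)'$. Then $\partial'\partial=2\mathbf I-2\mathbf M$, so
\[
\big((\nu-2)\mathbf I+\partial\partial'\big)\boldsymbol\beta=\partial\boldsymbol\gamma .
\]
The matrix on the left is positive definite and tridiagonal, with off-diagonal entries $-1$. Its two Cholesky factors are therefore bidiagonal, with positive diagonal and negative off-diagonal entries. Inverting such a factor amounts to forming partial sums, up to positive rescalings of the coordinates, and this cannot add sign changes. Hence $m(\mathbf b(\nu))\le m(\boldsymbol\gamma)$, and Theorem \ref{ineq} gives the first assertion.

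For any filter of length $L$ we have $\mathbf b'\boldsymbol\gamma=\sum_j\beta_j\Gamma_j$. Consequently $\mathbf b(\nu)$ minimizes
\[
(\nu-2)B^2+\sum_{j\ge0}(\beta_j-\Gamma_j)^2
\]
among these filters. Finitely supported sequences with sum zero are dense in $\ell^2$, so the minimum tends to zero and $\boldsymbol\beta\to(\Gamma_j)$ in $\ell^2$. In particular $b_k\to\Gamma_0+\dots+\Gamma_k$ for each $k$. These partial sums have a non-zero limit, whence $B\to\infty$ and $\theta\to0$. Now apply Theorem \ref{limit} and \eqref{student}. \hfill\qedsymbol\\

The first assertion gives one guarantee for the whole smoothing branch, with a factor that depends on the target alone. The second concerns the positive bias of the HT that Wildi (2026a, Appendix A) observes for Student noise. Smoothing may reduce this bias but does not remove it. For the target $\boldsymbol\gamma=(1,0,\dots,0)'$ and four degrees of freedom, $ht(0)/ht_G\to2/\sqrt\pi\approx1.128$.

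\subsection{The Smoothest Filter}

The largest nominal HT at length $L$ is $L+1$. It is attained by the sine filter $b_k=\sin((k+1)\pi/(L+1))$, see Wildi (2026a, Proposition 1). This filter remains optimal, up to a universal factor, for all continuous symmetric noise.

\begin{Corollary}
The sine filter has $ht(u)\ge(L+1)/(2C)$ for all $F$ and $u$. If $F$ is continuous and symmetric about zero, every filter of length $L$ has $ht(0)\le L+1$.
\end{Corollary}

\textbf{Proof}: The sine filter is unimodal, which gives the first claim. The second is a variant of the sign-flipping argument of Erd\H os and Hunt, in the form credited to Peres by Siegmund-Schultze and von Weizs\"acker (2007). Extend $\epsilon_0,\dots,\epsilon_L$ to a sequence with $\tilde\epsilon_{t+L+1}=-\tilde\epsilon_t$. Any $L+1$ consecutive terms are independent with law $F$, so the filtered sequence $\tilde y_t$ changes sign at each step with probability $r(0)$. Since $\tilde y_{L+1}=-\tilde y_0\ne0$ almost surely, $(L+1)r(0)\ge1$. \hfill\qedsymbol

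\section{Dependence}\label{dep}

\subsection{Stationary and Integrated Processes}

If the data are a linear process in independent, identically distributed innovations, the predictor is a moving average of these innovations, in general of infinite order.

\begin{Corollary}
Inequality \eqref{bound} holds for $y_t=\sum_{k\ge0}b_k\epsilon_{t-k}$ whenever $\sum_kb_k^2<\infty$ and the series converges almost surely.
\end{Corollary}

\textbf{Proof}: Truncation at length $L$ replaces $\beta_L,\beta_{L+1},\dots$ by their sum, so it does not increase $m$. The truncated $\rho$ converges. By Fatou's lemma, the right side of \eqref{bound} bounds the probability that a given $u'$ lies strictly between $y_{t-1}$ and $y_t$. Let $u'\downarrow u$ and use Fatou's lemma again. \hfill\qedsymbol\\

If the data are a random walk with steps $\epsilon_t$, then $y_t$ is the first difference of the filtered level. Hence \eqref{bound} bounds the rate of turning points of the filtered level, whatever the drift and the law of the steps.

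\subsection{Shot Noise and L\'evy Noise}

Because its constant does not depend on $F$, the inequality passes to continuous time.

\begin{Corollary}
Let $Z$ be any two-sided L\'evy process. Let $g\ne0$ be absolutely continuous with compact support and $g'\in L^2$, and suppose that $\mathbb R$ splits into $m$ intervals on which $g$ is monotone. Put $X_t=\int g(t-v)\,dZ_v=\int g'(v)Z_{t-v}\,dv$. For every $u$, the expected number of sign changes of $X_t-u$ on $[0,1]$ is at most
\[
C\,m\;\frac{\|g'\|_2}{\pi\|g\|_2}.
\]
\end{Corollary}

\textbf{Proof}: If $Z$ is deterministic then $X$ is constant. Otherwise apply Theorem \ref{ineq} to $b_k=g(k/N)$ and $\epsilon_j=Z_{j/N}-Z_{(j-1)/N}$. We have $\Delta^2\le\|g'\|_2^2/N$ and $B^2/N\to\|g\|_2^2$, so $\limsup Nr_G\le\|g'\|_2/(\pi\|g\|_2)$. Summation by parts gives $y_j=\int g'(v)Z_{(j-\lceil Nv\rceil)/N}\,dv$. The paths of $Z$ are locally bounded with countably many jumps, so $y_j\to X_t$ whenever $j/N\to t$. Every finite alternation of strict signs of $X-u$ on $[0,1]$ therefore appears in $y_0-u,\dots,y_N-u$ for large $N$. Fatou's lemma completes the proof. \hfill\qedsymbol\\

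The last factor in the bound is Rice's zero-crossing rate for Brownian noise. Compound Poisson $Z$ gives shot noise, with arbitrary intensity and amplitudes.

\section{Conclusion}\label{concl}

A constraint on the first-order autocorrelation controls the HT under every law of the independent innovations. The possible loss is of order $\min(m,\kappa^2)$, and SSA smoothing never increases $m$. For non-lattice noise with finite variance, the true HT is asymptotically at least $\sqrt{2/\pi}$ times the nominal one, and the exact ratio is determined by the mean absolute increment of the predictor.\\

We have not computed a numerical value of the constant in Theorem \ref{ineq}, and its best value for unimodal filters remains open. The proof uses the fact that the innovations can be permuted, so it does not cover conditionally heteroscedastic noise.

\appendix

\section{Sharpness: an Illustration}\label{sharp}

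We prove the second assertion of Theorem \ref{ineq}. Let $\epsilon_t$ take the values $\pm1$ with probability $1/(2j)$ each, and the value zero otherwise. Then $\kappa^2=j$. For $N\ge4j$ take a trapezoid followed by an alternating tail:
\[
b_k=\frac{\min(k+1,\,j,\,N-k)}{j}\quad(0\le k<N),\qquad b_{N+i}=\frac{(-1)^{i+1}}{j}\quad(0\le i<j).
\]
Here $m=j+2$. Exactly $3j$ of the $\beta_k$ are non-zero, each of size at most $2/j$, and $B^2\ge N/2$. Hence $\theta^2\le24/(jN)$.

Consider two independent events. The first is that exactly one of these $3j$ lags carries a non-zero innovation, and that this lag satisfies $N<k<N+j$. Its probability is $(1-1/j)^{3j}\ge1/64$. The second is that the innovations at the lags $j\le k\le N-j$, where $b_k=b_{k-1}=1$, sum to zero. This integer-valued sum has a non-negative characteristic function, so zero is its most likely value. Its variance is at most $N/j$, so Chebyshev's inequality gives the second event a probability of at least $c\sqrt{j/N}$.

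On the intersection, $y_{t-1}=-y_t\neq0$. Thus $r(0)\ge c'\sqrt{j/N}\ge c''j\theta\ge c''jr_G$. \hfill\qedsymbol

\section{Proofs}\label{proofs}

We write $\epsilon_k$ for the innovation at lag $k$, and
\[
y=\sum_kb_k\epsilon_k,\qquad y'=\sum_kb_k\epsilon_{k+1},\qquad d=y-y'=\sum_k\beta_k\epsilon_k,\qquad y_I=\sum_{k\in I}b_k\epsilon_k .
\]
Two numbers are \emph{separated} if exactly one of them exceeds $u$. Thus $r(u)$ is the probability that $y$ and $y'$ are separated. If $x$ and $x'$ are separated, then $|x-u|\le|x-x'|$. Until Section \ref{prooflimit}, $C$ denotes a universal constant that may change from line to line. Since \eqref{bound} is trivial for $\theta>1/16$, we assume $\theta\le1/16$.

\subsection{Weights and Ranks}

Let $H=\max_k|b_k|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{height}
H^2\le\tfrac12\sum_k|b_k^2-b_{k-1}^2|\le B\Delta .
\end{equation}
Put $h=2\Delta^2/H$ and $n=\lfloor H^2/(16\Delta^2)\rfloor=\lfloor H/(8h)\rfloor$. Then
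\begin{equation}\label{scales}
\frac{H}{\sqrt{n+1}}\le4\Delta,\qquad h\sqrt n\le\Delta,\qquad\text{and}\quad h\le H\le16nh\ \text{ if }n\ge1 .
\end{equation}

\begin{Lemma}\label{ladder}
The lags can be partitioned into sets $D,I_1,I_2$ such that $|D|=n$,
\[
|\beta_k|\le h\quad(k\in D),\qquad |b_k-b_l|\ge h\quad(k,l\in D,\ k\ne l),\qquad \sum_{k\in I_i}b_k^2\ge B^2/4\quad(i=1,2).
\]
\end{Lemma}

\textbf{Proof}: The segments between $b_{k-1}$ and $b_k$ cover an interval of length $H$. Those with $|\beta_k|>h$ have total length at most $\Delta^2/h=H/2$. Among the other lags choose a maximal set $D_0$ whose weights are at mutual distance at least $h$. Each short segment lies in $[b_l-2h,b_l+2h]$ for some $l\in D_0$, so $4h|D_0|\ge H/2$. Let $D$ consist of $n$ elements of $D_0$. By \eqref{height}, $\sum_Db_k^2\le nH^2\le B^2/16$, and every $b_k^2$ is at most $\theta B^2\le B^2/16$. Add lags outside $D$ to $I_1$ until their sum of squares first reaches $B^2/4$, and put the remaining lags in $I_2$. \hfill\qedsymbol\\

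Adding a constant to the noise only changes the level, so we may assume that zero is a median of $F$. After breaking ties at random, we attach to each $\epsilon_k$ a \emph{rank} $W_k$, uniform on $(0,1)$. The pairs $(\epsilon_k,W_k)$ are independent and identically distributed, and $|\epsilon_k|=R(W_k)$ for a non-increasing function $R$. Small ranks belong to large observations. Let $F_p$ be the law of $\epsilon_k$ given $W_k>p$, and let $\mu_p$ be its mean. Define $s(p)\ge0$ by
\begin{equation}\label{sp}
s(p)^2:=E\min\big(\epsilon_k^2,R(p)^2\big)=pR(p)^2+E[\epsilon_k^2;\,W_k>p].
\end{equation}
When $p$ is fixed we write $R$ and $s$ for $R(p)$ and $s(p)$. Note that $R\le s/\sqrt p$. Finally let $T_0=\min_{k\in D}W_k$, with $T_0=1$ if $n=0$. For $n\ge1$, $T_0$ has density $n(1-p)^{n-1}$, whence
\begin{equation}\label{moments}
E\,T_0^{1/2}\le(n+1)^{-1/2},\qquad E\,T_0^{-1/2}\le C\sqrt n .
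\end{equation}

\subsection{Concentration}

Let $Q(Y,x)=\sup_vP(v\le Y\le v+x)$. Adding an independent variable to $Y$ does not increase $Q$, and $Q(Y,x)\le(1+x/\lambda)Q(Y,\lambda)$ for $\lambda>0$. We use the inequality of Esseen (1968), see also Petrov (1995, Chapter 2): if $\xi_k$ are independent and $\xi_k'$ are independent copies, then for every $\lambda>0$
\[
Q\Big(\sum_k\xi_k,\lambda\Big)\le C\lambda\Big(\sum_kE\min\big((\xi_k-\xi_k')^2,\lambda^2\big)\Big)^{-1/2}.
\]
Fix $p$ with $R>0$, and take $\xi_k=b_k\epsilon_k$ for $k\in I_i$ and $\lambda=HR$. Given $\epsilon_k$, its copy satisfies $\epsilon_k\epsilon_k'\le0$ with probability at least $1/2$. The $k$-th term of the sum is therefore at least $b_k^2s^2/2$, and
\begin{equation}\label{coarse}
Q(y_{I_i},x)\le C\,\frac{x+HR}{sB}\qquad(x\ge0,\ i=1,2).
\end{equation}
The next lemma improves the resolution from $HR$ to $hR$. For a set $I$ of lags define
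\[
V_I=V_I(p):=\Big|\sum_{k\in I:\,W_k>p}\beta_k(\epsilon_k-\mu_p)\Big|+2R\sum_{k\in I:\,W_k\le p}|\beta_k| .
\]

\begin{Lemma}\label{fine}
Let $n\ge1$, $p\le1/4$ and $R(p)>0$. Conditionally on $T_0=p$,
\begin{align}
Q(y_D+y_{I_i},x)&\le C\,\frac{x+hR}{sB}\qquad(x\ge0,\ i=1,2),\label{finea}\\
P(|y-u|\le3V_D)&\le C\,\frac{\Delta s+hR}{sB}.\label{fineb}
\end{align}
\end{Lemma}

\textbf{Proof}: The minimum rank in $D$ is attained at a uniformly distributed lag $J$, and $\epsilon_J=\pm R$. The other innovations in $D$ are independent with law $F_p$. We condition also on $\epsilon_J$ and treat the case $\epsilon_J=R$; the other case is its mirror image. Let
\[
D'=\{J\}\cup\{k\in D:\epsilon_k\le0\},\qquad N=|D'| .
\]
Before any conditioning, $P(\epsilon_k\le0,\,W_k>p)\ge1/4$. So $N-1$ is binomial with $n-1$ trials and success probability $q\ge1/4$, and
\begin{equation}\label{binom}
E\,\frac1{N^2}\le E\,\frac{2}{N(N+1)}\le\frac{2}{n(n+1)q^2}\le\frac{32}{n^2}.
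\end{equation}
List $D'$ as $k_1,\dots,k_N$ in order of increasing weight. Let $\eta_1,\dots,\eta_{N-1}$ be the innovations on $D'\setminus\{J\}$, read in this order. Let $\mathcal G$ be the $\sigma$-field generated by $D'$ and the innovations on $D\setminus D'$, and let $\mathcal H$ be generated by $\mathcal G$ and the $\eta_j$. Given $\mathcal G$, the lag $J$ is uniform on $D'$ and independent of the $\eta_j$. The latter are independent and identically distributed in $[-R,0]$, with mean $\mu'$, say, and variance at most $4s^2$.

Put $X=\sum_{k\in D\setminus\{J\}}\beta_k(\epsilon_k-\mu_p)$. Let $Y_j$ and $X_j$ be the values that $y_D$ and $X$ take when $J=k_j$. They are $\mathcal H$-measurable. Passing from $j$ to $j+1$ exchanges the places of $R$ and $\eta_j$, so
\[
Y_{j+1}-Y_j=(b_{k_{j+1}}-b_{k_j})(R-\eta_j),\qquad X_{j+1}-X_j=(\beta_{k_j}-\beta_{k_{j+1}})(\eta_j-\mu_p).
\]
Thus, given $\mathcal H$, the variable $y_D$ is uniform on $N$ points that are at least $hR$ apart and span at most $4HR$. Fix an interval of length $hR$. At most two of the numbers $Y_j+y_{I_i}$ fall into it, and none does unless $y_{I_i}$ lies in a certain interval of length $5HR$. By \eqref{coarse} and \eqref{scales}, the conditional probability that $y_D+y_{I_i}$ falls into the fixed interval is at most
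\[
\frac2N\,Q(y_{I_i},5HR)\le C\,\frac nN\,\frac{hR}{sB}.
\]
It follows that
\begin{equation}\label{givenH}
Q(y_D+y_{I_i},x\mid\mathcal H)\le C\,\frac nN\,\frac{x+hR}{sB}\qquad(x\ge0).
\end{equation}
Taking expectations and using \eqref{binom} proves \eqref{finea}.

Next, $V_D\le V^*:=\max_j|X_j|+2hR$, and $V^*$ is $\mathcal H$-measurable. We have $\max_j|X_j|\le|X|+2\max_j|X_j-X_1|$ and $EX^2\le2nh^2s^2$. Moreover,
\[
X_j-X_1=(\beta_{k_1}-\beta_{k_j})(\mu'-\mu_p)+\sum_{l<j}(\beta_{k_l}-\beta_{k_{l+1}})(\eta_l-\mu').
\]
The first term has size at most $4hR$. Given $\mathcal G$, the second is a martingale in $j$ with final variance at most $16nh^2s^2$. Doob's inequality and \eqref{scales} give
\[
\|V^*\|_2\le C(hR+h\sqrt n\,s)\le C(hR+\Delta s).
\]
Apply \eqref{givenH} with $x=6V^*$, and then the Cauchy--Schwarz inequality and \eqref{binom}. This proves \eqref{fineb}. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{ineq}: the Bound by $m$}

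We interpolate between $y'$ and $y$ by shifting only the small observations. For $0\le p\le1/4$ let $K_p=\{k:W_k>p\}$, let $k^+$ be the successor of $k$ in $K_p$, and put
\[
y(p):=\sum_{k\notin K_p}b_k\epsilon_k+\sum_{k\in K_p}b_k\epsilon_{k^+}.
\]
Then $y(0)=y'$. Almost surely, $p\mapsto y(p)$ is a right-continuous step function with finitely many jumps, each located at some rank $W_k$. Let $T=\min(T_0,1/4)$. If $y'$ and $y$ are separated, then so are $y'$ and $y(T)$, or $y(T)$ and $y$. We bound the probability of each of these two events by $Cm\theta$.

\begin{Lemma}\label{freeze}
The probability that $y'$ and $y(T)$ are separated is at most
\begin{equation}\label{integral}
\frac{4m}3\int_0^{1/4}1_{\{R(p)>0\}}\,P\big(T_0>p,\ |y-u|\le6HR(p)\big)\,dp .
\end{equation}
\end{Lemma}

\textbf{Proof}: On the event in question, some jump at a rank $W_k\le T$ has separated endpoints. Its probability is therefore at most $\int_0^{1/4}S(p)\,dp$, where
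\[
S(p)=\sum_kP\big(W_l>p\text{ for all }l\in D\setminus\{k\},\ y(p-)\text{ and }y(p)\text{ separated}\ \big|\ W_k=p\big).
\]
Fix $p$. In an unconditioned sample let $\Lambda=\{l:W_l\le p\}$. List its complement as $\dots<k_0<k_1<\dots$ and put $a_j=b_{k_j}$. Take further independent variables $\eta_i$, $i\in\mathbb Z$, with law $F_p$, and $\zeta$ with the law of $\epsilon_k$ given $W_k=p$. Insert $\zeta$ into the sequence $(\eta_i)$ at place $j$:
\[
z_j:=\sum_{l\in\Lambda}b_l\epsilon_l+\sum_{i<j}a_i\eta_i+a_j\zeta+\sum_{i>j}a_i\eta_{i-1}.
\]

Conditioning on $W_k=p$ gives the other lags the same law as conditioning on $k\notin\Lambda$, an event of probability $1-p$. Suppose that $k=k_j$ has rank $p$. In $y(p-)$, the weights $a_{j-1}$ and $a_j$ multiply $\epsilon_{k_j}$ and $\epsilon_{k_{j+1}}$, respectively. In $y(p)$ these two innovations are exchanged. Every other $a_i$ multiplies $\epsilon_{k_{i+1}}$ in both sums. Hence, given the lags of smaller rank and their innovations, $(y(p-),y(p))$ has the law of $(z_{j-1},z_j)$. Summing over $k$,
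\[
S(p)=\frac1{1-p}\,E\Big[1_{\{\Lambda\cap D=\emptyset\}}\ \#\{j:z_{j-1}\text{ and }z_j\text{ are separated}\}\Big].
\]
Now
\[
z_j-z_{j-1}=(a_j-a_{j-1})(\zeta-\eta_{j-1}),\qquad|\eta_{j-1}|\le|\zeta|=R .
\]
If $R=0$ then $S(p)=0$. Otherwise every factor $\zeta-\eta_{j-1}$ is zero or has the sign of $\zeta$, so $z$ is monotone wherever $a$ is. As a subsequence of $(b_k)$, the sequence $(a_j)$ consists of at most $m$ monotone stretches, and these are determined by $\Lambda$.

On each stretch $z$ has at most one separated pair, and it varies by at most $4HR$. Such a pair therefore requires $|z_{j_0}-u|\le4HR$, where $j_0$ is any fixed index of the stretch. Replacing $\zeta$ by a new variable with law $F_p$ changes $z_{j_0}$ by at most $2HR$. The result has the law of $y$, given $\Lambda$ and the innovations on $\Lambda$. Since $\{\Lambda\cap D=\emptyset\}=\{T_0>p\}$, we obtain
\[
S(p)\le\frac m{1-p}\,P(T_0>p,\ |y-u|\le6HR),
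\]
which proves the lemma. \hfill\qedsymbol\\

\emph{Large observations.} The variable $y_{I_1}$ is independent of $(T_0,y-y_{I_1})$. By \eqref{coarse} and \eqref{sp}, the integrand in \eqref{integral} is at most $C(1-p)^nH/(B\sqrt p)$. By \eqref{scales}, the expression \eqref{integral} is thus at most
\[
\frac{CmH}{B\sqrt{n+1}}\le Cm\theta .
\]

\emph{Small observations.} For a lag $l$ let $l^*$ be the least element of $K_T$ with $l^*\ge l$. Summation by parts and $\sum_l\beta_l=0$ give
\[
y-y(T)=\sum_{k\in K_T}b_k(\epsilon_k-\epsilon_{k^+})=\sum_l\beta_l\,(\epsilon_{l^*}-\mu_T).
\]
Here $l^*=l$ for $l\in K_T$, and always $|\epsilon_{l^*}-\mu_T|\le2R(T)$. If $R(T)=0$ then $y=y(T)$, so suppose $R(T)>0$. With $p=T$ we have $|y-y(T)|\le V_D+V_{I_1}+V_{I_2}$. Hence $y$ and $y(T)$ can be separated only if
\begin{equation}\label{three}
|y-u|\le3V_I\quad\text{for some }I\in\{D,I_1,I_2\}.
\end{equation}
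Given $T=p$, the three blocks are independent, and $I_1,I_2$ keep their original laws. The variables $(\epsilon_k-\mu_p)1_{\{W_k>p\}}$, $k\notin D$, have mean zero and variance at most $s^2$. Since $\sum_k|\beta_k|\le2mH$,
\begin{equation}\label{EV}
E[V_{I_i}\mid T=p]\le\Delta s+4mHpR\le s\,(\Delta+4mH\sqrt p).
\end{equation}

Suppose first that $T=T_0=p<1/4$, which requires $n\ge1$. For $I=D$ use \eqref{fineb}. For $I=I_1$, condition on the block $I_1$ and apply \eqref{finea} to $y_D+y_{I_2}$ with $x=6V_{I_1}$. Treat $I_2$ likewise. By \eqref{EV}, the conditional probability of \eqref{three} is at most
\[
\frac CB\Big(\Delta+mH\sqrt p+\frac h{\sqrt p}\Big).
\]
By \eqref{moments} and \eqref{scales}, the integral of this bound over the law of $T_0$ is at most $Cm\theta$.

The remaining case $T_0>1/4$ has probability $(3/4)^n$. Here $p=1/4$ and $R\le2s$. The innovations in $D$ are independent with law $F_p$, so the conditional mean of $V_D$ is at most $2\Delta s$. For each $I$ in \eqref{three}, apply \eqref{coarse} to a block $I_i\ne I$, conditionally on the other two blocks. The conditional probability of \eqref{three} is then at most $C(\Delta+mH)/B$. Since $(3/4)^nH\le C\Delta$ by \eqref{scales}, this case also contributes at most $Cm\theta$.

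Altogether $r(u)\le Cm\theta\le C\pi m\,r_G$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{ineq}: the Bound by $\kappa^2$}

Scale the noise to have variance one.

\begin{Lemma}\label{LO}
For every filter and every $x\ge0$, $Q(y,x)\le C\kappa^2(x+\Delta)/B$.
\end{Lemma}

\textbf{Proof}: The claim is trivial if $\theta>1/16$, so the preceding notation applies. Mean and median differ by at most one, so $E\epsilon_k^2\le2$. Also $E|\epsilon_k|\ge1/(2\kappa)$. Put $p_0=1/(32\kappa^2)$. Then $E[|\epsilon_k|;\,W_k\le p_0]\le\sqrt{2p_0}=1/(4\kappa)$. For $p\le p_0$ this gives
\[
s(p)\ge s(p_0)\ge E[|\epsilon_k|;\,W_k>p_0]\ge1/(4\kappa),
\]
and in particular $R(p)>0$.

Given $T_0=p\le p_0$, inequality \eqref{finea} bounds $Q(y,x)$ by $C(\kappa x+h/\sqrt p)/B$. By \eqref{moments} and \eqref{scales}, these values of $p$ contribute at most $C(\kappa x+\Delta)/B$. Given $T_0>p_0$, inequality \eqref{coarse} at $p_0$ yields the bound $C(\kappa x+H/\sqrt{p_0})/B$. This event has probability $(1-p_0)^n\le C/\sqrt{p_0(n+1)}$, so it contributes at most $C(\kappa x+\Delta/p_0)/B$. \hfill\qedsymbol\\

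Split $y=y^{(0)}+y^{(1)}$ and $d=\sum_k\beta_k(\epsilon_k-E\epsilon_k)=d^{(0)}+d^{(1)}$ according to the parity of the lag. The sequences $(b_{2k})$ and $(b_{2k+1})$ are filters whose first differences have norm at most $\sqrt2\,\Delta$. Their own norms differ by at most $\Delta$, so both are at least $B/2$. Lemma \ref{LO} thus gives $Q(y^{(i)},x)\le C\kappa^2(x+\Delta)/B$ for $i=0,1$.

We have $|d|\le2\max_i|d^{(i)}|$, and $y^{(1-i)}$ is independent of $(y^{(i)},d^{(i)})$. Hence, for every $A\ge0$,
\begin{equation}\label{tail}
P\big(|y-u|\le|d|,\ |d|\ge2A\big)\le\frac{C\kappa^2}B\sum_{i=0,1}E\big[|d^{(i)}|+\Delta;\ |d^{(i)}|\ge A\big].
\end{equation}
Since $E(d^{(i)})^2\le\Delta^2$, the choice $A=0$ gives $r(u)\le C\kappa^2\theta$. This completes the proof of Theorem \ref{ineq}. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{limit}}\label{prooflimit}

The noise now has mean zero, and constants may depend on $F$. Scale the filters so that $\Delta=1$. Then $B\to\infty$ and $r_G\sim1/(\pi B)$, and $H\le\sqrt B$ by \eqref{height}. Let $\varphi$ be the standard normal density. It suffices to show that
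\[
Br(u)-\varphi(u/B)\,E|d|\to0
\]
for every choice of levels $u$ depending on the filter. Passing to a subsequence, we may assume that $u/B\to x_0\in[-\infty,\infty]$, that $H\to H_\infty\in[0,\infty]$, and that $d$ converges in law to some $d_\infty$. As $Ed^2=1$, we have $E|d|\to E|d_\infty|$. Let $\chi$ be the characteristic function of $F$, and put
\[
\Phi(\tau,w)=Ee^{i\tau y+iwd}=\prod_k\chi(\tau b_k+w\beta_k).
\]

\emph{Step 1: for fixed $\tau$ and $w$, $\Phi(\tau/B,w)\to e^{-\tau^2/2}Ee^{iwd_\infty}$.} The set $U=\{k:|\beta_k|>B^{-1/4}\}$ has at most $\sqrt B$ elements, so $\sum_Ub_k^2/B^2\le B^{-1/2}$. The contribution of $U$ to $y/B$ is therefore negligible. Since $\sum_kb_k\beta_k=1/2$, it also follows that $\sum_{k\notin U}b_k\beta_k/B\to0$. Outside $U$ the arguments of $\chi$ tend to zero uniformly. The expansion $\log\chi(x)=-x^2/2+o(x^2)$ now gives
\[
\prod_{k\notin U}\chi(\tau b_k/B+w\beta_k)=e^{-\tau^2/2}\prod_{k\notin U}\chi(w\beta_k)+o(1),
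\]
and the claim follows.\\

\emph{Step 2: for fixed $w$ and $\tau_1>0$,}
\begin{equation}\label{minor}
\lim_{A\to\infty}\limsup\ B\int_{A/B\le|\tau|\le\tau_1}|\Phi(\tau,w)|\,d\tau=0 .
\end{equation}
Let $\tilde\epsilon$ be the difference of two independent innovations, and put
\[
\psi(x)=1-|\chi(x)|^2=2E\sin^2(x\tilde\epsilon/2),\qquad\Psi(\tau)=\sum_k\psi(\tau b_k).
\]
The even functions $\sqrt\psi$ and $\sqrt\Psi$ are subadditive. Moreover $\psi(x)\le x^2$, and there is $a>0$ such that $\psi(x)\ge x^2/2$ for $|x|\le a$. From $|\chi|\le e^{-\psi/2}$ and $\psi(x+x')\ge\psi(x)/2-x'^2$ we get
\[
|\Phi(\tau,w)|\le e^{w^2/2}e^{-\Psi(\tau)/4}.
\]
For $|\tau|\le a/H$ we have $\Psi(\tau)\ge\tau^2B^2/2$, which settles that part of the integral. There remains the set $\mathcal R=\{a/H\le|\tau|\le\tau_1\}$, which is eventually empty if $H_\infty=0$.

If $\tau_*$ minimizes $\Psi$ on an interval of length $a/H$, then on that interval
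\[
\Psi(\tau)\ge\Psi(\tau-\tau_*)/4\ge(\tau-\tau_*)^2B^2/8 .
\]
So the integral of $e^{-\Psi/8}$ over the interval is $O(1/B)$. Covering $\mathcal R$ by $O(1+H)$ such intervals,
\[
B\int_{\mathcal R}e^{-\Psi/4}\,d\tau=O(1+H)\,\exp\Big(-\frac18\inf_{\mathcal R}\Psi\Big).
\]
This tends to zero in each of the three remaining cases.
\begin{enumerate}
\item \emph{$0<H_\infty<\infty$ and $F$ is non-lattice.} Then $\psi(x)\ge cx^2$ on any given bounded set, so $\Psi\ge ca^2B^2/H^2\to\infty$ on $\mathcal R$.
\item \emph{$0<H_\infty<\infty$ and $\max_k|\beta_k|\to0$.} For $\tau\in\mathcal R$, the sequence $|\tau b_k|$ rises from zero to at least $a$ in uniformly vanishing steps. The number of its terms in $[a/2,a]$ tends to infinity uniformly, and so does $\Psi(\tau)$.
\item \emph{$H_\infty=\infty$.} The function $G(x)=\int_0^x|\sin v|\,dv$ satisfies $|G(x)-G(x')|\le|\sin x|\,|x-x'|+(x-x')^2/2$. Summing along the filter gives, for $v>0$,
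\[
G(vH)\le v\Big(\sum_k\sin^2(vb_k)\Big)^{1/2}+v^2/2 .
\]
Choose $0<a_1<a_2$ such that the event $a_1\le|\tilde\epsilon|\le a_2$ has positive probability. On this event put $v=|\tau\tilde\epsilon|/2$, with $\tau\in\mathcal R$. Then $v$ is bounded and $vH\ge aa_1/2$, so $G(vH)\ge cvH$. Eventually $\sum_k\sin^2(vb_k)\ge c^2H^2/4$, whence $\inf_{\mathcal R}\Psi\ge c'H^2$.
\end{enumerate}
This proves \eqref{minor}.\\

\emph{Step 3: the local limit.} We use the classical device of band-limited test functions, see Breiman (1968, Chapter 10). The function $f(x)=(\sin^2x+\sin^2(\sqrt2\,x))/x^2$ is continuous, strictly positive and integrable. For each real $v$, the Fourier transform of $f(x)e^{ivx}$ is continuous with compact support. Fourier inversion and Steps 1 and 2 give
\[
B\,E\big[f(y-u)e^{iv(y-u)+iwd}\big]\longrightarrow\varphi(x_0)\int f(x)e^{ivx}\,dx\ Ee^{iwd_\infty},
\]
where $\varphi(\pm\infty)=0$. By L\'evy's continuity theorem, the finite measures $f(x)\,B\,P(y-u\in dx,\,d\in dz)$ converge weakly to $f(x)\,\varphi(x_0)\,dx\,P(d_\infty\in dz)$. On bounded sets the factor $f$ can be cancelled.

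A crossing occurs exactly when $x=y-u$ and $z=d$ satisfy $\min(0,z)<x\le\max(0,z)$. Choose $A\ge1$ such that $|d_\infty|$ has no atom at $2A$. The part of the crossing region with $|z|<2A$ is bounded, and its boundary has limit measure zero. Hence
\[
B\,P(y\text{ and }y'\text{ separated},\ |d|<2A)\longrightarrow\varphi(x_0)\,E\big[|d_\infty|;\ |d_\infty|<2A\big].
\]
By \eqref{tail}, the crossings with $|d|\ge2A$ contribute at most $C\kappa^2/A$ to $Br(u)$. Letting $A\to\infty$ gives $Br(u)\to\varphi(x_0)E|d_\infty|$, as required. \hfill\qedsymbol

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, R. and Samorodnitsky, G. (1997). Level crossings of absolutely continuous stationary symmetric $\alpha$-stable processes. \emph{Ann. Appl. Probab.} 7, 460--493.
\item Barnett, J. T. and Kedem, B. (1991). Zero-crossing rates of functions of Gaussian processes. \emph{IEEE Trans. Inform. Theory} 37, 1188--1194.
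\item Barnett, J. T. and Kedem, B. (1998). Zero-crossing rates of mixtures and products of Gaussian processes. \emph{IEEE Trans. Inform. Theory} 44, 1672--1677.
\item Bierm\'e, H. and Desolneux, A. (2012). Crossings of smooth shot noise processes. \emph{Ann. Appl. Probab.} 22, 2240--2281.
\item Breiman, L. (1968). \emph{Probability}. Addison-Wesley.
\item Erd\H os, P. and Hunt, G. A. (1953). Changes of sign of sums of random variables. \emph{Pacific J. Math.} 3, 673--687.
\item Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Hsing, T. (1987). On the intensity of crossings by a shot noise process. \emph{Adv. Appl. Probab.} 19, 743--745.
\item Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. \emph{Proc. IEEE} 74, 1477--1493.
\item Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
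\item Rice, S. O. (1944). Mathematical analysis of random noise. \emph{Bell System Tech. J.} 23, 282--332; continued in 24 (1945), 46--156.
\item Siegmund-Schultze, R. and von Weizs\"acker, H. (2007). Level crossing probabilities I: one-dimensional random walks and symmetrization. \emph{Adv. Math.} 208; arXiv:math/0406392.
\item S\"oze, K. (2017). Real zeroes of random polynomials, II: Descartes' rule of signs and anti-concentration on the symmetric group. \emph{Israel J. Math.} 220; arXiv:1601.04858.
\item Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.
\item Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.
\item Wildi, M. (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.
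\end{list}

\end{document}
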